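# Identifying the Optimal Matching via Matrix Completion: Sharp Sample Complexity and the Size of the Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform with $n$ participants and a comparable number of tasks observes rewards with noise level $\sigma$ along $T$ matchings. The reward matrix has rank $r$. Existing guarantees for recovering the optimal matching assume that an optimality gap exceeds the entrywise estimation error. We study this condition in random markets with log-concave latent factors. For $r\ge2$ the gap has order $n^{-1-2/r}$, and no estimator meets the condition with $o(\sigma^2n^{2+4/r})$ rounds. The optimal matching can nevertheless be identified earlier: for every $r\ge1$ the threshold is $T\asymp\sigma^2n^{2+2/r}$, with no logarithmic factor. A truncated singular value decomposition of random matchings attains this order, and no adaptive choice of matchings improves it.

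## 1 Introduction

A centralized matching platform assigns participants to tasks in repeated rounds, and it sees a noisy reward only for the pairs it forms. If the reward matrix $M$ has low rank, the remaining rewards can be learned by matrix completion. Duan, Ma, Xia and Xu (2025) showed that capacity constraints cost almost nothing in this step. From $T$ random matchings, every entry can be estimated to accuracy $\sigma/\sqrt T$ up to a logarithm, as under independent sampling.

The platform ultimately wants the best matching. Appendix B of that paper recovers it under the condition
$$\|\widehat M-M\|_{\max}<\delta_{\rm match},\tag{1}$$
where $\delta_{\rm match}$ is the least loss per changed entry among suboptimal matchings. The size of $\delta_{\rm match}$ is not examined there. This raises two questions. *How large is the optimality gap of a typical low-rank market? How many rounds are needed to identify its optimal matching, if the platform may choose the matchings adaptively?*

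There are three obstacles. First, the rewards are generated by only $O(n)$ parameters, so isolation arguments for independent costs do not apply directly. Second, competing matchings differ from the optimum along cycles of every length, which are too numerous for a union bound. Third, a lower bound must find near ties in the optimal matching, whose local structure depends on the whole market.

### 1.1 Main contribution

*A sharp identification threshold.* If $T/(\sigma^2n^{2+2/r})\to\infty$, a spectral estimator finds the optimal matching with probability tending to one, under each of the three mechanisms of Duan et al. If the ratio tends to zero, every procedure fails with probability tending to one, even with adaptive matchings.

*The size of the gap.* For $r\ge2$, we show that $\delta_{\rm match}$ has order $n^{-1-2/r}$. A perturbation that keeps the rank at most $r$ must be $n^{1/r}$ times larger to overturn the optimum. Condition (1) therefore overstates the required number of rounds by a factor of at least order $n^{2/r}$.

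*A surface-area technique.* We compare the probability of a near tie with the surface area of a leave-one-out partition of $\mathbb R^r$. Log-concavity then turns a first-moment count of near ties into an exponential bound. No regularity of the optimal transport map between the two populations is needed.

### 1.2 Related works

*Learning matchings.* Tang, Chen and Xu (2026) introduced matrix completion from matching data, and Duan et al. (2025) obtained noise-proportional entrywise rates and confidence intervals. Combinatorial pure exploration (Chen et al., 2014) bounds the cost of identification in terms of instance-dependent gaps. To our knowledge, neither the gap nor the cost of identification has been determined for random low-rank rewards.

*Stability of random assignments.* Beier and Vöcking (2006) bound winner gaps for independent coefficients. Aldous (2001) and Chatterjee and Ray (2024) study changes in a positive fraction of an optimizer, whereas here one wrong pair is a failure. In geometric planted matching, one point cloud is a noisy copy of the other, and exact recovery breaks down at noise level $n^{-2/r}$ (Kunisky and Niles-Weed, 2022). Our clouds are independent, and the critical level is $n^{-1-1/r}$.

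*Leave-one-out structure.* The partition we use appears in Ndiaye (2025), and Xu (2026) proved that its cell masses are Dirichlet distributed in the balanced case. Caracciolo, Sicuro and Sportiello (2026) studied the associated spanning trees and conjectured a uniform spanning tree limit. Mordant (2026) analyzed independent costs by a change of variables to dual potentials and trees. Lemma 6 combines these ideas. We use it as a tool and prove the unbalanced version that we need.

## 2 The Identification Problem

There are $n=d_1$ participants and $N=d_2$ tasks, with $n\le N\le\alpha_0n$. The rewards are
$$M(i,j)=\langle u_i,v_j\rangle,\qquad M=UV^\top .$$
The factors $u_i,v_j\in\mathbb R^r$ are independent. They have log-concave densities $f$ and $g$, respectively, which vanish outside the unit ball. Examples include uniform laws on convex bodies and truncated Gaussians. With high probability, $M$ is incoherent and has bounded condition number.

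A one-to-one matching is an injection $\pi:[n]\to[N]$. The optimal matching $\pi^*$ is almost surely unique. Define
$$\Delta(\pi)=\sum_{i}\big\{M(i,\pi^*(i))-M(i,\pi(i))\big\},\qquad \Delta_{\min}=\min_{\pi\ne\pi^*}\Delta(\pi).$$
The normalized gap of Duan et al. is
$$\delta_{\rm match}=\min_{\pi\ne\pi^*}\frac{\Delta(\pi)}{2\,|\{i:\pi(i)\ne\pi^*(i)\}|}\le\frac{\Delta_{\min}}2 .$$

In round $t$ the platform chooses $X_t\in\{0,1\}^{n\times N}$ and observes $Y_t=X_t\circ(M+\Xi_t)$. The noise entries are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma\ge\sigma_0>0$.

**Matching designs.** These are all rules, possibly randomized and adaptive, that use each task at most once per round.

**Uniform designs.** These are matching designs in which the $X_t$ are i.i.d. and independent of the factors and noise, each row has at most $K$ ones, and $\mathbb EX_t(i,j)=\nu\ge c_0/n$ for all $i,j$. With fixed parameters, this class includes the one-to-one, one-to-many and two-sided random arrival mechanisms of Duan et al.

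Throughout, we write
$$\ell=n^{-1/r},\qquad \varepsilon=\frac{\sigma}{\sqrt T},\qquad \theta=\frac{n\varepsilon}{\ell}=\sqrt{\frac{\sigma^2n^{2+2/r}}{T}} .$$
Positive constants $c,C$ depend only on $r,f,g,\alpha_0,\sigma_0,K,c_0$ and may change between lines. All statements assume that $n$ exceeds a constant of the same kind.

## 3 Learning the Optimal Matching

Let $\widehat M$ be a best rank-$r$ approximation of $(T\nu)^{-1}\sum_tY_t$. Let $\widehat\pi$ be an optimal matching for $\widehat M$, computed for instance by the Hungarian algorithm.

**Theorem 1 (uniform designs).** *Under any uniform design,*
$$\mathbb P(\widehat\pi\ne\pi^*)\le C\theta+C/n .$$

**Theorem 2 (all matching designs).** *Under any matching design, every estimator $\widetilde\pi$ satisfies*
$$\mathbb P(\widetilde\pi\ne\pi^*)\ge c\min(\theta,1),\qquad \mathbb P(\widetilde\pi=\pi^*)\le e^{-c\theta}+Cn^{-1/(4r)} .$$
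*This remains true if $U$ is known in advance.*

The probabilities include the draw of the market. Thus consistent identification is possible if and only if $T\gg\sigma^2n^{2+2/r}$. At this threshold, a uniform design has observed each entry about $\sigma^2n^{1+2/r}$ times. The exponent decreases with the rank because the factors lie farther apart in higher dimension.

## 4 Measuring the Optimality Gap

**Theorem 3 (optimality gap).** *Let $r\ge2$. For every $s>0$,*
$$\mathbb P\big(\delta_{\rm match}\le sn^{-1-2/r}\big)\le Cs+\frac Cn,\qquad \mathbb P\big(\Delta_{\min}>sn^{-1-2/r}\big)\le e^{-cs}+\frac Cn .$$
*The second bound also holds for $r=1$.*

Both gaps therefore have order $n^{-1-2/r}$ in probability when $r\ge2$.

**Corollary 1.** *If $T=o(\sigma^2n^{2+4/r})$, then under any matching design and for any matrix estimator, condition (1) holds with probability tending to zero.*

Theorem 1 succeeds earlier because its estimation error is structured. By duality of the $\ell_1$ and max norms, $\delta_{\rm match}$ is the max-norm distance from $M$ to the matrices for which $\pi^*$ is not the unique optimum. Let $\delta_{\rm rank}$ be the distance to those among them that have rank at most $r$.

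**Theorem 4 (rank-preserving perturbations).** *For every $r\ge1$ and $s>0$,*
$$\mathbb P\big(\delta_{\rm rank}<sn^{-1-1/r}\big)\le Cs+\frac Cn,\qquad \mathbb P\big(\delta_{\rm rank}>sn^{-1-1/r}\big)\le e^{-cs}+\frac Cn .$$

**Remark 1.** For any estimator of rank at most $r$, condition (1) can thus be replaced by $\|\widehat M-M\|_{\max}=o_p(n^{-1-1/r})$. Proposition 1 of Duan et al. gives their gradient descent estimator the rate $O_p(\sigma\log n/\sqrt T)$ under one-to-one sampling. With that rate, it attains the threshold up to a factor $\log^2n$.

## 5 Extension: sampling without capacity constraints

Theorem 2 rests on the fact that a task cannot be observed twice in one round. In rank one, we can show that this restriction has a polynomial cost.

**Proposition 1.** *Let $r=1$ and $N=n$. Suppose a round may consist of any $n$ adaptively chosen entries, with repetition and independent noise. Then $\pi^*$ can be identified with probability tending to one in $O_p(\sigma^2n^3\log n)$ rounds.*

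Matching designs need order $\sigma^2n^4$ rounds in the same market. We have not proved such a separation for $r\ge2$. Our results also leave open the sharp constants, growing rank or aspect ratio, and unbounded factors.

## 6 Proof Sketch of Theorem 2

*Step 1: Removing adaptivity.* Each task is observed at most $T$ times. The data are therefore no more informative than $v_j+\varepsilon Z_j$, $j\in[N]$, with independent standard Gaussian vectors $Z_j$.

*Step 2: Locating near ties.* Remove one task. Its possible positions split into convex cells according to the participant who would receive it. Some remaining tasks lie exactly on facets between cells, and these facets form a spanning tree. If the removed task falls near a tree facet, swapping two tasks is almost costless.

*Step 3: Counting them.* The tree is a weighted uniform spanning tree. Isoperimetry and Kirchhoff's formula give order $n$ disjoint pairs of participants whose swap margins have density at least $c/\ell$ at zero.

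*Step 4: Using log-concavity.* Given $U$ and $\pi^*$, the law of $V$ is log-concave. Prékopa's theorem bounds the probability that all these margins survive the noise by $\exp(-cn\varepsilon/\ell)$.

## Appendix A: Proofs of Main Results

We first state four lemmas, which are proved in Appendix C. Set $u_0=0$, and write $\pi^{-1}(j)=0$ if $\pi$ leaves task $j$ idle. Define
$$x_i(\pi)=\|v_{\pi(i)}-v_{\pi^*(i)}\|,\qquad x'_j(\pi)=\|u_{\pi^{-1}(j)}-u_{(\pi^*)^{-1}(j)}\| .$$

**Lemma 1.** *Let $\rho_i\ge0$ be random, with $(\rho,V)$ independent of $U$. Then*
$$\mathbb P\Big(\exists\,\pi\ne\pi^*:\ \Delta(\pi)\le\sum_i\rho_ix_i(\pi)\Big)\le\frac C\ell\sum_i\mathbb E\rho_i+\frac Cn .$$
*The same holds with $\rho'_j$ and $x'_j$ if $(\rho',U)$ is independent of $V$.*

For a pair of participants $e=\{i,i'\}$, put
$$d_e=\|u_i-u_{i'}\|,\qquad G_e=\langle v_{\pi^*(i)}-v_{\pi^*(i')},u_i-u_{i'}\rangle/d_e\ge0 .$$
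Swapping their tasks loses $d_eG_e$.

**Lemma 2.** *With probability at least $1-C/n$, the matrix $U$ determines a family $\mathcal P$ of at least $cn$ disjoint pairs, each with $d_e\le C\ell$, such that for all $z_e\ge0$,*
$$\mathbb P\big(G_e\ge z_e\text{ for all }e\in\mathcal P\mid U\big)\le\exp\Big(-\frac c\ell\sum_{e\in\mathcal P}z_e\Big).$$

Let $\mathcal E$ be the event that $U^\top U\succeq cnI$ and $V^\top V\succeq cnI$. For small $c$, Chebyshev's inequality gives $\mathbb P(\mathcal E)\ge1-C/n$.

**Lemma 3.** *On $\mathcal E$, let $W$ have operator norm $\omega\le1$. Put*
$$\gamma_i=\|W(i,\cdot)V\|/n,\qquad \gamma'_j=\|U^\top W(\cdot,j)\|/n,\qquad \bar\gamma^2=n^{-1}\textstyle\sum_i\gamma_i^2 .$$
*The best rank-$r$ approximation of $M+W$ equals $(U+\alpha)(V+\beta)^\top$ for matrices whose rows satisfy*
$$\|\alpha_i\|\le C(\gamma_i+\bar\gamma+\omega^2n^{-3/2}),\qquad \|\beta_j\|\le C(\gamma'_j+\omega^2n^{-3/2}).$$

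**Lemma 4.** *Let $\mathcal A(U,V)$ be a set of correct decisions, and let $0<\varepsilon'\le\varepsilon$. A decision based on $U$ and the data of a matching design is correct with probability at most*
$$\sup_\psi\mathbb P\big(\psi(U,V)\in\mathcal A(U,V-\varepsilon'Z)\big)+Cn\varepsilon',$$
*where $Z$ is an independent $N\times r$ standard Gaussian matrix.*

We also need a property of the densities. They are bounded, and we take them to vanish outside the interiors of their supports. For $h\in\{f,g\}$, let $h_\rho(y)=\inf_{\|z\|\le\rho}h(y+z)$. The superlevel sets of $h$ are convex subsets of the unit ball, so their inner boundary layers of width $\rho$ have volume at most $C\rho$. Hence
$$\int(h-h_\rho)\le C\rho,\qquad \int|h(y+z)-h(y)|\,dy\le C\|z\| .\tag{2}$$
Conditioning on $Z$ and summing over tasks gives
$$d_{\rm TV}\big((V\pm tZ,Z),(V,Z)\big)\le Cnt .\tag{3}$$

### A.1 Proof of Theorem 1

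*Step 1: A stability statement.* Suppose $(\rho,V)$ is independent of $U$, and $(\rho',U)$ is independent of $V$. Suppose also that all $\rho_i,\rho'_j$ have $L^r$ norm at most $s\ell/n$. We claim that, with probability at least $1-Cs-C/n$,
$$\pi^*\text{ is the unique optimum of }(U+\alpha)(V+\beta)^\top\text{ whenever }\|\alpha_i\|\le\rho_i,\ \|\beta_j\|\le\rho'_j .\tag{4}$$

We may assume $s\le1$. By Lemma 1, with the required probability every $\pi\ne\pi^*$ satisfies
$$\Delta(\pi)>4\sum_i\rho_ix_i(\pi),\qquad \Delta(\pi)>2\sum_j\rho'_jx'_j(\pi).$$
The probability that $\|v_j-v_{j'}\|<\rho'_j+\rho'_{j'}$ for some $j\ne j'$ is at most
$$CN^2(s\ell/n)^r\le Cs^rn^{1-r}\le Cs.$$
Outside this event, $\|\beta_j-\beta_{j'}\|\le\|v_j-v_{j'}\|$ for all pairs.

The advantage of $\pi$ over $\pi^*$ under the perturbed matrix is
$$-\Delta(\pi)+\sum_i\big\langle\alpha_i,(v+\beta)_{\pi(i)}-(v+\beta)_{\pi^*(i)}\big\rangle+\sum_j\big\langle\beta_j,u_{\pi^{-1}(j)}-u_{(\pi^*)^{-1}(j)}\big\rangle .$$
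This is at most $-\Delta(\pi)+2\sum_i\rho_ix_i+\sum_j\rho'_jx'_j<0$, which proves (4).

*Step 2: The estimator.* We may assume $\theta\le1$, so that $n\varepsilon\le\ell$. Let $W=(T\nu)^{-1}\sum_tY_t-M$.

The matrices $X_t\circ M-\nu M$ are independent and centered given $M$, with norm at most $C$. Given the design, $\sum_tX_t\circ\Xi_t$ is a Gaussian matrix series with variance parameter at most $KT\sigma^2$. The matrix Hoeffding and Gaussian series inequalities (Tropp, 2012) give
$$\omega=\|W\|\le Cn\varepsilon\sqrt{\log n}$$
with probability at least $1-C/n$. In that case $\omega\le1$ and $\omega^2n^{-3/2}\le\varepsilon$.

Since $\|u_i\|\le1$, we have $\gamma_i\le\gamma_i^+$, where
$$\gamma_i^+=\frac1{T\nu n}\Big(\Big\|\sum_{t,j}(X_t(i,j)-\nu)v_jv_j^\top\Big\|+\Big\|\sum_{t,j}X_t(i,j)\Xi_t(i,j)v_j\Big\|\Big).$$
These bounds do not involve $U$. Given $V$, each sum consists of $T$ independent centered terms with sub-Gaussian norm at most $C\sigma$. Thus $\|\gamma_i^+\|_{L^q}\le C\varepsilon$ for $q=\max(r,2)$. The $\gamma'_j$ have analogous bounds that do not involve $V$.

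Substituting these bounds in Lemma 3 gives radii to which Step 1 applies with $s=C\theta$. ∎

### A.2 Proof of Theorem 2

Lemma 4 allows us to decrease $\varepsilon$, so assume $\theta\le\ell^{-1/2}$. In particular, $\varepsilon\le\ell$. Write $\pi^*(V)$ for the optimum with $U$ held fixed, and let $Z'$ be an independent copy of $Z$.

Jensen's inequality, applied to the conditional probability given $(U,V)$, and then (3) give
$$\begin{aligned}\mathbb P\big(\psi(U,V)=\pi^*(V-\varepsilon Z)\big)^2&\le\mathbb P\big(\pi^*(V-\varepsilon Z)=\pi^*(V-\varepsilon Z')\big)\\&\le\mathbb P\big(\pi^*(V)=\pi^*(V+\sqrt2\,\varepsilon Z)\big)+Cn\varepsilon .\end{aligned}$$

Fix $U$ as in Lemma 2. If the optimum is unchanged, no swap in $\mathcal P$ becomes profitable. This requires $G_e\ge2\varepsilon\zeta_e$ for all $e\in\mathcal P$, where $\zeta_e$ is a normalized projection of the noise on the two tasks of $e$. The pairs are disjoint, so the $\zeta_e$ are independent standard Gaussians given $V$. In particular, they are independent of $V$.

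By Lemma 2, the conditional probability that the optimum is unchanged is at most
$$\big(\mathbb E\exp\{-c\varepsilon\max(\zeta,0)/\ell\}\big)^{cn}\le e^{-c\theta}.$$
Since $n\varepsilon=\theta\ell$, Lemma 4 yields
$$\mathbb P(\widetilde\pi=\pi^*)\le\Big\{1-(1-C/n)(1-e^{-c\theta})+C\theta\ell\Big\}^{1/2}+C\theta\ell .$$

For $\theta\le1$, the right side is at most $1-c\theta$. For $\theta\le\ell^{-1/2}$, it is at most $e^{-c\theta}+C\ell^{1/4}$. Decreasing larger values of $\theta$ to $1$ or $\ell^{-1/2}$, respectively, proves both assertions. ∎

### A.3 Proof of Theorem 3

We have $\Delta_{\min}\le C\ell\min_{e\in\mathcal P}G_e$. The second bound follows from Lemma 2 with $z_e=s\ell/(Cn)$.

For the first bound, put $\delta=s\ell^2/n$. The difference between $\pi$ and $\pi^*$ decomposes into disjoint chains of tasks $j_0,\dots,j_k$, in which the holder of $j_{a-1}$ moves to $j_a$. A chain either ends at a previously idle task or is a cycle with $j_k=j_0$ and $k\ge2$. Losses and Hamming distances add over chains. Hence $\delta_{\rm match}\le\delta$ implies that a single chain has loss at most $2k\delta$.

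Fix a small constant $b>0$. Chains with $\sum_ix_i\ge b\ell k$ or $\sum_jx'_j\ge b\ell k$ are covered by Lemma 1 with all radii equal to $2\delta/(b\ell)$. Their total probability is at most $Cs+C/n$.

Consider the remaining chains. At the cost of a factor $n$, assume that participant $n$ holds $j_0$. Condition on $V,u_1,\dots,u_{n-1}$ and fix the sequence $j_0,\dots,j_k$. If $\pi^*(n)=j_0$, the rest of $\pi^*$ is the unique best matching that avoids $j_0$, which does not depend on $u_n$.

The loss condition confines $u_n$ to a slab of width $2k\delta/\|v_{j_0}-v_{j_1}\|$. The condition $x'_{j_0}<b\ell k$ confines it to a fixed ball of radius $b\ell k$. The conditional probability is therefore at most
$$Ck^r\ell^{r-1}\delta/\|v_{j_0}-v_{j_1}\| .$$

The sequence has $q\in\{k,k+1\}$ distinct tasks, with $q\ge2$. Its length $L=\sum_a\|v_{j_a}-v_{j_{a-1}}\|$ is less than $b\ell k$. Use $\mathbf 1\{L\le b\ell k\}\le e^ke^{-L/(b\ell)}$ and integrate over the first $q-1$ steps. Since $\|y\|^{-1}$ is locally integrable for $r\ge2$,
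$$\mathbb E\sum_{j_0,\dots,j_k}\frac{\mathbf 1\{L\le b\ell k\}}{\|v_{j_0}-v_{j_1}\|}\le\sum_q\frac{N^qe^k(C_0b^r\ell^r)^{q-1}}{b\ell},$$
where $C_0$ does not depend on $b$. For small $b$, this is at most $Cn2^{-k}/\ell$. The remaining chains thus contribute at most
$$Cn^2\ell^{r-2}\delta\sum_{k\ge1}k^r2^{-k}\le Cs .\qquad∎$$

### A.4 Proof of Corollary 1

Put $\varepsilon'=\min(\varepsilon,\ell/n)$. By assumption, $\varepsilon'\gg\ell^2/n$. Choose $\eta$ with $\ell^2/n\ll\eta\ll\varepsilon'$. Theorem 3 gives $\mathbb P(\delta_{\rm match}\le\eta)\to1$.

On $\mathcal E$, if $\|\widehat M-M\|_{\max}\le\eta$, then $(U^\top U)^{-1}U^\top\widehat M(\cdot,1)$ lies within $C\eta$ of $v_1$. By Lemma 4 and the bound on the Gaussian density, this has probability at most $C(\eta/\varepsilon')^r+Cn\varepsilon'\to0$. ∎

### A.5 Proof of Theorem 4

Put $\eta=s\ell/n$. For the first bound, assume $s\le1$. Let $M+W$ have rank at most $r$, with $\|W\|_{\max}\le\eta$. Then $\omega\le Cn\eta\le1$ and $\gamma_i,\gamma'_j\le C\eta$. This matrix is its own best rank-$r$ approximation. On $\mathcal E$, Lemma 3 therefore gives a factorization with all radii at most $C\eta$, and (4) applies.

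For the second bound, take $e=\{i,i'\}\in\mathcal P$ and subtract $G_e(u_i-u_{i'})/d_e$ from $v_{\pi^*(i)}$. The swap now ties with $\pi^*$. The rank remains at most $r$, and no entry changes by more than $G_e$. Hence $\delta_{\rm rank}\le\min_{e\in\mathcal P}G_e$, and Lemma 2 applies with $z_e=\eta$. ∎

## Appendix B: Proof of Proposition 1

We have $M(i,j)=M(i,1)M(1,j)/M(1,1)$. By the rearrangement inequality, it suffices to order the first column, order the first row, and compare $M(1,1)$ with zero.

At stage $h=1,2,\dots$, sample each entry involved in an unresolved comparison $\lceil C\sigma^24^h\log n\rceil$ times. Resolve a comparison when the two estimates differ by more than $2^{1-h}$. With probability tending to one, all estimates in the first $3\log_2n$ stages have error at most $2^{-h}$. A comparison with true difference $d$ is then resolved correctly by the first stage with $2^{2-h}<d$.

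With probability at least $1-Cs$, all distances $|u_i-u_{i'}|$ exceed $s/n^2$. Restricted to this event, $\sum_{i\ne i'}|u_i-u_{i'}|^{-2}$ has expectation at most $Cn^4/s$. The same holds for $V$, and $1/|u_1|$ and $1/|v_1|$ are $O_p(1)$.

Thus the sum of $d^{-2}$ over all comparisons is $O_p(n^4)$. With probability tending to one, the procedure ends within $3\log_2n$ stages. It uses $O_p(\sigma^2n^4\log n)$ observations, taken $n$ at a time within each stage. ∎

## Appendix C: Proofs of Technical Lemmas

### C.1 Leave-one-out cells

Given distinct sites $s_i$ in the unit ball and weights $w_i$, let
$$\varphi_w(y)=\max_i\{\langle y,s_i\rangle+w_i\}.$$
The cell $\mathcal C_i$ is the convex set where index $i$ attains the maximum. For $e=\{i,i'\}$, put $d_e=\|s_i-s_{i'}\|$. Set $F_e=\mathcal C_i\cap\mathcal C_{i'}$ if both cells have nonempty interior, and $F_e=\emptyset$ otherwise. Let $A_e$ be the $(r-1)$-dimensional area of $F_e\cap(-1,1)^r$.

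We use two such diagrams.

- *Participant diagram.* The sites are $v_1,\dots,v_N$. The weight $w_j$ is the best reward of participants $1,\dots,n-1$ without task $j$. Almost surely, participant $n$ receives task $j$ exactly when $u_n\in\mathcal C_j$.
- *Task diagram.* The sites are $u_1,\dots,u_n$, with capacities $k_i=1$. If $N>n$, add the site $u_0=0$ with capacity $k_0=N-n$. The weight $w_i$ is the best reward from tasks $1,\dots,N-1$ when $k_i$ is reduced by one. Almost surely, task $N$ goes to site $i$ exactly when $v_N\in\mathcal C_i$.

**Lemma 5.** *For all sites and weights, $\sum_eA_ed_e\le r2^r$. For the sites of either diagram, with probability at least $1-C/n$ we have $\sum_eA_e\le C/\ell$ simultaneously for all weights.*

*Proof.* Let $\mathbf n_e$ be the unit normal of $F_e$. Along a line parallel to axis $a$, the derivative $\partial_a\varphi_w$ is nondecreasing with values in $[-1,1]$. It jumps by $d_e|\mathbf n_{e,a}|$ at $F_e$. The lines meeting $F_e$ inside the cube have measure $A_e|\mathbf n_{e,a}|$. Hence $\sum_eA_ed_e\mathbf n_{e,a}^2\le2^r$. Summing over $a$ proves the first claim.

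By the exponential bound used in A.3, the expected number of sequences of $k+1$ distinct random sites with length at most $b\ell k$ is at most
$$N^{k+1}e^k(C_0b^r\ell^r)^k\le N4^{-k}$$
for small $b$. With probability at least $1-C/n$, no such sequence has $k\ge\log_2n$.

A line visits each cell at most once. Split its sequence of sites at $u_0$, if that site occurs. The number of facets it crosses is then at most $2\log_2n+2+(b\ell)^{-1}\sum d_e$, where the sum is over the crossed facets. Integrating over lines and using the first claim gives $\sum_eA_e|\mathbf n_{e,a}|\le C/\ell$. Sum over $a$. ∎

**Lemma 6.** *In the task diagram, condition on $U$, and put*
$$p_i=\int_{\mathcal C_i}g,\qquad a_e=\int_{F_e}g,\qquad c_e=a_e/d_e .$$

1. *Almost surely, each task $j<N$ lies in one or two cells, and the pairs of the latter kind form a spanning tree $\tau$ on the sites. If $v_N$ is interior to $\mathcal C_i$, the optimum sends each edge task to the endpoint farther from $i$ in $\tau$.*
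2. *Given $w$ modulo constants, $\tau$ has probability proportional to $\prod_{e\in\tau}c_e$.*
3. *The vector $(p_i)$ is Dirichlet distributed with parameters $(k_i)$.*

*Proof.* Let $m$ be the number of sites. Maximize the reward of transporting unit supplies from tasks $1,\dots,N-1$ to demands $k_i-1/m$. An extreme optimal plan is supported on a forest. Every component has integer total demand, so there is only one component.

Removing a task of degree $q\ge2$ splits the sites into groups of sizes $m_1,\dots,m_q$. Its flow to group $a$ lies in $(0,1)$ and is congruent to $-m_a/m$ modulo one, so it equals $1-m_a/m$. These flows sum to $q-1$, which forces $q=2$. The tasks of degree two thus form a spanning tree on the sites. They supply $(m-1)/m$ to each site, so site $i$ also has $k_i-1$ tasks of degree one.

Call this labelled structure a pattern. By duality, there are weights $w'$ for which each task lies in the cells of the sites it serves.

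Conversely, take any pattern and weights $w'$ with this property. Root its tree at $i$ and send each edge task away from the root. Every task goes to a maximizing site, so this assignment is optimal when $k_i$ is reduced by one. Therefore
$$w_i=\sum_{j<N}\varphi_{w'}(v_j)-\sum_{i'}k_{i'}w'_{i'}+w'_i .$$
Hence $w'=w$ modulo constants. Normalize $w_1=0$.

Fix a pattern. If task $j$ carries the edge $e=\{i,i'\}$, then $\langle v_j,u_i-u_{i'}\rangle=w_{i'}-w_i$. The map from $w$ to these $m-1$ differences has determinant $\pm1$. On the event that the pattern is valid, the law of the tasks therefore becomes
$$dw\prod_{\text{edge tasks}}\frac{g(v_j)\mathbf 1_{\mathcal C_i\cap\mathcal C_{i'}}(v_j)\,\mathcal H^{r-1}(dv_j)}{d_e}\prod_{\text{other tasks}}g(v_j)\mathbf 1_{\mathcal C_i}(v_j)\,dv_j .$$
For almost every $w$, the hyperplanes on which two affine functions tie are distinct. Almost surely, then, no task lies in an additional cell, and the valid pattern is unique. This proves part 1.

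Integrate out the tasks and sum over their labels. The density of $(w,\tau)$ is
$$\frac{(N-1)!}{\prod_i(k_i-1)!}\prod_ip_i^{k_i-1}\prod_{e\in\tau}c_e ,$$
which proves part 2.

The map $w\mapsto p$ is Lipschitz, with $\partial p_i/\partial w_{i'}=-c_{\{i,i'\}}$ almost everywhere for $i\ne i'$. Its derivative is thus the weighted graph Laplacian. By the matrix-tree theorem, its Jacobian in the coordinates $i\ne1$ is $\sum_\tau\prod_{e\in\tau}c_e$.

The area formula now shows that the density of $p$ is the Dirichlet density times the number of preimages of $p$. Every positive probability vector $p$ has a preimage: minimize $\int\varphi_wg-\sum_ip_iw_i$, which is convex and coercive on $\{w_1=0\}$. Both densities integrate to one, so they agree. ∎

### C.2 Proof of Lemma 1

Condition on $\rho$ and on a matrix $V$ satisfying Lemma 5. The polyhedral cones $\mathcal K_\pi=\{U:\pi\text{ is optimal}\}$ with nonempty interior tile $\mathbb R^{nr}$. Let $\mathcal B$ be the product of the closed balls of radii $\rho_i$. The event in the lemma says that $U+\mathcal B$ is not contained in the interior of $\mathcal K_{\pi^*}$.

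For a facet $S$ of a cone, with outer unit normal $(\mathbf n_1,\dots,\mathbf n_n)$, put $b_S=(\rho_i\mathbf n_i/\|\mathbf n_i\|)_i$, with $0/0=0$. This point maximizes the normal component over $\mathcal B$.

Take the least $t\le1$ for which $U+t\mathcal B$ touches the boundary of its cone. Then $U+t\mathcal B$ is contained in the cone, and $U+tb_S\in S$ for some facet $S$. The event is thus covered by the prisms $S-[0,1]b_S$, whose heights are $\sum_i\rho_i\|\mathbf n_i\|$.

By (2), replacing the density $f^{\otimes n}$ by $\prod_if_{\rho_i}(u_i)$ loses mass at most $C\sum_i\rho_i$. At a point of a prism, the latter function is at most $f^{\otimes n}$ at the corresponding point of $S$. The probability is therefore at most
$$C\sum_i\rho_i+\sum_i\rho_i\sum_\pi\sum_{S\subset\partial\mathcal K_\pi}\int_S\|\mathbf n_i\|f^{\otimes n}\,d\mathcal H^{nr-1}.$$

For almost every $u_1,\dots,u_{n-1}$, the nonempty slices of these cones are the full-dimensional cells of the participant diagram, each occurring once. By the coarea formula, the inner double sum for $i=n$ equals
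$$2\,\mathbb E\Big[\sum_e\int_{F_e}f\ \Big|\ V\Big]\le C/\ell .$$
Exchangeability gives the same bound for every $i$. The second assertion follows in the same way from the task diagram. ∎

### C.3 Proof of Lemma 2

We work in the task diagram, conditionally on $U$. For a pair of participants $e$, put
$$\lambda_e=\liminf_{t\downarrow0}t^{-1}\mathbb P(G_e<t\mid U).$$

*Step 1: Tree facets produce near ties.* Let $e=\{i,i'\}$. Exchangeability of the tasks gives
$$\mathbb P(G_e<t\mid U)=N\,\mathbb P(\pi^*(i)=N,\ G_e<t\mid U).$$
Suppose $e\in\tau$ and $v_N\in\mathcal C_i$. By Lemma 6, participant $i'$ receives the task on $F_e$. Then $G_e$ is the distance from $v_N$ to the hyperplane of $F_e$. Since $v_N$ is independent of the diagram and $g$ is lower semicontinuous, Fatou's lemma gives $\lambda_e\ge N\,\mathbb E[a_e\mathbf 1\{e\in\tau\}\mid U]$.

Kirchhoff's formula says that $\mathbb P(e\in\tau\mid w,U)$ is $c_e$ times the effective resistance between $i$ and $i'$ (Lyons and Peres, 2016, Chapter 4). This resistance is at least $1/\sum_{e'\ni i}c_{e'}$. Hence
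$$\lambda_e\ge N\,\mathbb E\Big[\frac{a_ec_e}{\sum_{e'\ni i}c_{e'}}\ \Big|\ U\Big].\tag{5}$$

*Step 2: Many cells have substantial area.* Choose $g_0>0$ so that the convex set $D=\{g>g_0\}$ has mass at least $1-1/(200\alpha_0)$. At most $n/10$ cells have mass greater than $1/(20N)$ outside $D$. For $i\in[n]$, Lemma 6 gives $p_i\sim{\rm Beta}(1,N-1)$. Thus $1/(10N)\le p_i\le1/2$ with probability at least $0.9-2^{1-N}$.

A cell that meets both requirements has ${\rm vol}(D\cap\mathcal C_i)\ge c/n$ and ${\rm vol}(D\setminus\mathcal C_i)\ge c$. The relative isoperimetric inequality in $D$ bounds its perimeter below by a constant times the smaller volume to the power $(r-1)/r$. Therefore
$$\sum_{e\ni i}a_e\ge c_1\ell^{r-1}.\tag{6}$$

By Lemma 5, all but $n/10$ cells satisfy $\sum_{e\ni i}a_ed_e\le C_1\ell^r$. Set $R=2C_1/c_1$, and call $e$ short if $d_e\le R\ell$. Let $E_i$ be the event that (6) holds and short edges carry at least half of its left side. We have shown that $\sum_{i\le n}\mathbb P(E_i\mid U)\ge0.6n$. At least $n/2$ participants therefore have $\mathbb P(E_i\mid U)\ge0.1$.

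*Step 3: Choosing the pairs.* Call participant $i$ regular if

- $\|u_i\|>R\ell$;
- no other participant lies within distance $b\ell$ of $u_i$;
- at most $R'$ participants lie within distance $R\ell$ of $u_i$.

For fixed $t$, the number of pairs within distance $t\ell$ has mean at most $Ct^rn$ and variance $O(n)$. The number of participants within $R\ell$ of the origin has bounded mean. For small $b\le R$ and large $R'$, at least $3n/4$ participants are therefore regular, with probability at least $1-C/n$.

Fix such a $U$. At least $n/4$ regular participants have $\mathbb P(E_i\mid U)\ge0.1$. For each of them, on $E_i$ some short edge $e\ni i$ satisfies
$$a_e\ge\frac1{2R'}\sum_{e'\ni i}a_{e'},\qquad \frac{c_e}{\sum_{e'\ni i}c_{e'}}\ge\frac b{2RR'} .$$
Sum (5) over the at most $R'$ short edges at $i$ and use (6). One of these edges, determined by $U$, has $\lambda_e\ge cN\ell^{r-1}\ge c/\ell$.

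Regular participants are $b\ell$-separated, so each participant belongs to a bounded number of the chosen edges. A greedy selection gives a family $\mathcal P$ of at least $cn$ disjoint ones.

*Step 4: The exponential bound.* The vector $(G_e)$ is invariant under relabelling the tasks, so we may condition on $\pi^*(i)=i$ for all $i$. The conditional density of $V$ is proportional to $g^{\otimes N}$ on a convex cone, and each $G_e$ is now a linear form in $V$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence
$$H(t)=\mathbb P(G_e\ge tz_e\text{ for all }e\in\mathcal P\mid U)$$
is log-concave, with $H(0)=1$. It follows that $H(1)\le H(t)^{1/t}$ for $0<t\le1$.

The forms $G_e$ are nonnegative on the cone and involve disjoint coordinates. The density is bounded and has bounded support. Thus, for fixed $n$ and $U$, two distinct events $\{G_e<tz_e\}$ occur together with probability $O(t^2)$. Bonferroni's inequality gives
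$$\liminf_{t\downarrow0}\frac{1-H(t)}t\ge\frac c\ell\sum_{e\in\mathcal P}z_e .$$
Letting $t\downarrow0$ in $H(1)\le H(t)^{1/t}$ completes the proof. ∎

### C.4 Proof of Lemma 3

Put $Y=M+W$. Let $A$ and $B$ be the projections of $U$ and $V$ onto the leading left and right $r$-dimensional singular subspaces of $Y$. On $\mathcal E$, the $r$th singular value of $M$ is at least $cn$. Wedin's theorem therefore gives
$$\|A-U\|+\|B-V\|\le C\omega/\sqrt n .$$
In particular, $A$ and $B$ are bases of those subspaces, so the best rank-$r$ approximation is $YB(A^\top YB)^{-1}A^\top Y$.

The matrices $P=V^\top B/n$ and $P'=U^\top A/n$ have bounded inverses. Define
$$\alpha^\circ=WBP^{-1}/n,\qquad \beta=W^\top A(P')^{-1}/n,\qquad \Gamma=(P')^{-\top}A^\top\alpha^\circ/n .$$
Then
$$YB=n(U+\alpha^\circ)P,\qquad Y^\top A=n(V+\beta)P',\qquad A^\top YB=n^2(P')^\top(I+\Gamma)P .$$
The approximation is thus $(U+\alpha^\circ)(I+\Gamma)^{-1}(V+\beta)^\top$.

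Writing $B=V+(B-V)$ gives $\|\alpha^\circ_i\|\le C(\gamma_i+\omega^2n^{-3/2})$, and the bound on $\beta_j$ follows likewise. Finally,
$$\|\Gamma\|\le C\|\alpha^\circ\|_{\rm F}/\sqrt n\le C(\bar\gamma+\omega^2n^{-3/2})\le\tfrac12 .$$
Take $\alpha=(U+\alpha^\circ)(I+\Gamma)^{-1}-U$. ∎

### C.5 Proof of Lemma 4

We complete the experiment to one of fixed precision. A similar comparison underlies adaptive composition of Gaussian mechanisms (Smith and Thakurta, 2022).

Condition on $U$, and put $J_j=\sigma^{-2}\sum_{t,i}X_t(i,j)u_iu_i^\top$. Each task is used at most $T$ times, so $J_j\preceq(\varepsilon')^{-2}I$. After the last round, reveal
$$\big((\varepsilon')^{-2}I-J_j\big)^{1/2}v_j$$
with fresh standard Gaussian noise, for every $j$.

The design probabilities cancel in the likelihood ratio of $V$ against $0$. For a statistic $S$, this ratio is therefore
$$\exp\big\{\langle S,V\rangle-\|V\|_{\rm F}^2/(2(\varepsilon')^2)\big\}.$$
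It has mean one under $0$ for every $V\in\mathbb R^{N\times r}$, which identifies the moment generating function of $S$. Under $V$, the sufficient statistic $\widetilde V=(\varepsilon')^2S$ consequently has the law of $V+\varepsilon'Z$.

The probability of a correct decision is thus at most
$$\sup_\psi\mathbb P\big(\psi(U,\widetilde V)\in\mathcal A(U,\widetilde V-\varepsilon'Z)\big).$$
By (3), replacing $(\widetilde V,Z)$ by $(V,Z)$ changes this by at most $Cn\varepsilon'$. ∎
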